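# Balanced Local Shrinkage (TnBLS): Solving Tensor Network Structure Search with Global Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor network structure search (TN-SS) minimizes the parameter count of a network plus a multiple of its squared error. Local search methods such as TnALE have been analyzed only under unproved assumptions on this objective, and the known efficient methods with unconditional guarantees lose a factor proportional to the tensor order $N$. We prove that on a tree of maximum degree $\Delta$, a *single sweep* selects ranks within a factor $\Delta+1+\varepsilon$ of the global optimum, for every tensor. This is $3+\varepsilon$ for tensor trains and $4+\varepsilon$ for hierarchical Tucker networks. If a parameter budget may be exceeded by a constant factor, the squared error is within $\Delta+\varepsilon$ of the optimum, which is best possible under the Unique Games Conjecture. For a dense tensor with modes of size $I$, we then search *all* tree topologies, permutations and ranks in polynomial time with ratio $O(1+\log N/\log I)$. Finally, one loop changes the answer: rank selection for tensor rings is NP-hard to approximate within any constant.

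## 1 Introduction

A tensor network (TN) stores a high-order tensor as a contraction of small cores. Before using one, a practitioner must decide (1) how large each rank should be, (2) which graph should join the cores, and (3) which core should carry each mode. These decisions make up *TN structure search (TN-SS)*. There are exponentially many candidates, and evaluating even one is a nonconvex fitting problem.

Li et al. (2023) asked how few evaluations suffice. Their algorithm TnALE updates one structural variable at a time and is economical in experiments. Its analysis, however, assumes a discretely convex objective and a low-rank landscape, and the authors report that it can stop at poor local minima. This leaves the underlying question open: *can a cheap search be guaranteed to come close to the global optimum on every tensor?*

We answer this question for the squared loss, positively for trees and negatively for rings. The positive answer comes from **Balanced Local Shrinkage** (TnBLS), which evaluates no candidates. It visits each core once and removes equal amounts of energy across all of the core's edges, until the core is no larger than the price of the energy removed across one edge. Any competing network must pay nearly that price too, either in parameters or in error. These payments add up over the cores without counting any error twice.

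The contributions are the following.

- One sweep solves rank selection on a tree within a factor independent of $N$, and certifies this with a lower bound (Theorem 4.1). The error factor $\Delta$ of the budgeted version is optimal (Theorem 4.6).
- For dense input, TN-SS over all loop-free networks has a polynomial-time $O(\log N)$-approximation. The ratio is constant when $I\ge N^{\Omega(1)}$ (Theorem 4.5).
- For tensor rings, no constant ratio is possible unless P = NP (Theorem 4.7).

### 1.1 Related Works

**Tensor network structure search.** Evolutionary and local methods (Li & Sun, 2020; Li et al., 2022; 2023) handle general graphs, and Guo et al. (2026) search over trees. They come without unconditional approximation ratios. Chen et al. (2022) recover a hidden mode order under model assumptions, and a recent preprint (arXiv:2612.41468) finds the best order for an *exact* tensor train by dynamic programming over subsets.

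The closest guarantees are those of Ghadiri et al. (2023) and Baba & Owhadi (2026). Both optimize a spectral surrogate, which costs a factor of order $N$ in squared error (Section 2.3). Baba & Owhadi also prove that choosing a near-optimal tree is NP-hard for succinctly described tensors. This is why Theorem 4.5 takes dense input.

**Shrinking singular values.** Subtracting a common amount from all squared singular values is the step of Frequent Directions (Liberty, 2013). Cedillo Vayson de Pradenne & Cotler (2026) apply it along trains and trees. They prove that a train of *prescribed* rank $k$ attains $(k+1)/(k+1-r)$ times the best squared error at rank $r$, independently of $N$. Our Lemma B.1 is a form of their telescoping argument. Their result does not say how to distribute parameters among the edges, and trying all distributions takes exponentially many sweeps. The balancing rule that makes this choice is new to our knowledge. It is modeled on the primal–dual rule for vertex cover (Bar-Yehuda & Even, 1981; see also Koufogiannakis & Young, 2013).

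## 2 Preliminaries

This section fixes notation, states the problem, and explains the loss in the existing guarantee.

### 2.1 Notations

Let $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ be nonzero, with $N\ge2$ and all $I_i\ge2$. The norm is the Frobenius norm, $[N]=\{1,\dots,N\}$, and $x_+=\max(x,0)$. For $S\subseteq[N]$, the *unfolding across $S$* has rows indexed by the modes in $S$, and $\operatorname{rank}_S$ is its rank. An operator *acts on $S$* if it multiplies this unfolding from the left. We repeatedly use the following fact.

> **(R)** An operator acting on $S'$ does not increase $\operatorname{rank}_S$ if $S'\subseteq S$ or $S'\cap S=\emptyset$.

Running times of our algorithms count real arithmetic operations and treat SVDs as exact.

### 2.2 Tensor Network Structure Search (TN-SS)

A *topology* is a connected graph $G=(V,E)$ with each mode assigned to a vertex. Let $E_v$ be the set of edges at $v$. Let $d_v$ be the product of the dimensions of the modes at $v$, with $d_v=1$ if there are none. For positive integer ranks $\mathbf r=(r_e)_{e\in E}$, the set $TNS(G,\mathbf r)$ consists of all contractions of cores of these shapes. Define
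$$\phi_v(\mathbf r)=d_v\prod_{e\in E_v}r_e,\qquad \phi(G,\mathbf r)=\sum_{v}\phi_v(\mathbf r),\qquad \operatorname{err}(G,\mathbf r)=\inf_{\mathcal Z\in TNS(G,\mathbf r)}\|\mathcal X-\mathcal Z\|^2 .$$
Given $\lambda>0$, TN-SS minimizes
$$F(G,\mathbf r)=\phi(G,\mathbf r)+\lambda\operatorname{err}(G,\mathbf r).\tag{1}$$
Up to normalization, this is the objective in the experiments of Li et al. (2023). *Rank selection (TN-RS)* is the case of fixed $G$.

In the budgeted version we are given $B,T>0$ and promised a structure with $\phi\le B$ and $\operatorname{err}\le T$. An *$(\alpha,\beta)$-algorithm* returns a structure with $\phi\le\alpha B$ and $\operatorname{err}\le\beta T$.

If $G$ is a tree, we root it and write $S_e$ for the set of modes below the edge $e$. Then $\mathcal Z\in TNS(G,\mathbf r)$ if and only if $\operatorname{rank}_{S_e}\mathcal Z\le r_e$ for all $e$ (Hackbusch, 2012). Tensor trains have maximum degree $\Delta\le2$, and hierarchical Tucker networks have $\Delta\le3$. A tensor ring is a cycle with one mode per vertex.

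### 2.3 The Spectral Surrogate

On a tree, let $t_e(r)$ be the sum of the squared singular values of $\mathcal X$ across $S_e$ after the $r$ largest. Then (Grasedyck, 2010; Oseledets, 2011)
$$\max_e t_e(r_e)\le\operatorname{err}(G,\mathbf r)\le\sum_e t_e(r_e).$$
Replacing the error by the sum makes it separable, at the cost of a factor $|E|$. The loss arises because the same part of $\mathcal X$ may appear in every tail, although it needs to be discarded only once. We will instead build a separable *lower* bound on the error while choosing the ranks.

## 3 TnBLS: Selecting Ranks by Balanced Local Shrinkage

The algorithm uses one operation on a working tensor $\mathcal W$.

**Definition 3.1 (shrinkage).** Let $s_1\ge s_2\ge\cdots$ be the squared singular values of $\mathcal W$ across $S$, with left singular vectors $\mathbf u_j$, and let $\omega>0$. If $\|\mathcal W\|^2>\omega$, the *threshold* $\mu$ is the unique solution of $\sum_j\min(s_j,\mu)=\omega$. Otherwise $\mu=\infty$. To *shrink $\mathcal W$ across $S$ by $\omega$* is to replace it by $\mathbf C\mathcal W$, where
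$$\mathbf C=\sum_{j:\,s_j>\mu}\sqrt{1-\mu/s_j}\;\mathbf u_j\mathbf u_j^\top$$
acts on $S$. The *rank* and the *tail* of the shrinkage are
$$k=|\{j:s_j>\mu\}|,\qquad \ell(r)=\sum_{j>r}\min(s_j,\mu).$$

A shrinkage lowers $\|\mathcal W\|^2$ by $\ell(0)\le\omega$ and leaves $\operatorname{rank}_S\mathcal W=k$. If $k\ge1$, then $\ell(0)=\omega$ and $k\mu\le\omega$, so
$$\ell(r)\ge(\omega-r\mu)_+\ge\omega\,(1-r/k)_+.\tag{2}$$

> **Algorithm 1 (TnBLS).** Input: $\mathcal X$, a rooted tree of maximum degree at most $\Delta$, $\lambda>0$ and $\varepsilon\in(0,1)$.
>
> Set $\mathcal W=\mathcal X$. Run Balance$(v)$ on every vertex, descendants before ancestors.
>
> **Balance$(v)$.** Set $y_v=0$.
> 1. Let $\delta=d_v$ if $y_v=0$, and $\delta=\varepsilon y_v/\Delta$ otherwise. Add $\delta$ to $y_v$.
> 2. For each child edge $e$ of $v$, shrink $\mathcal W$ across $S_e$ by $\delta/\lambda$. Let $k_{v,e}$ be the rank of this shrinkage.
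> 3. If $v$ has a parent edge $e_0$, let $k_{v,e_0}$ be the rank that a shrinkage across $S_{e_0}$ by $y_v/\lambda$ *would* have. Do not perform it yet.
> 4. If $d_v\prod_{e\in E_v}k_{v,e}>y_v$, return to step 1. Otherwise perform the shrinkage of step 3, if any, and stop.
>
> **Output.** If $\mathbf C_1,\dots,\mathbf C_L$ are the operators applied, in order, let $\mathbf A=\mathbf C_1\cdots\mathbf C_L\,\mathbf C_L\cdots\mathbf C_1$. Return $\mathcal Y=\mathbf A\mathcal X$, the ranks $\hat r_e=\max(1,\operatorname{rank}_{S_e}\mathcal Y)$, and $y=\sum_v y_v$.

**Remark 3.2 (computational complexity).** Let $R=\max_e\operatorname{rank}_{S_e}\mathcal X$. Each vertex requires $O(\Delta^3\varepsilon^{-1}\log 2R)$ SVDs. The input may be dense, or it may itself be a network on $G$. In the latter case every SVD involves one core only, so the number of core-sized operations is linear in $|V|$. Appendix A.1 gives the details.

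## 4 Theoretical Results

We treat a fixed tree first, then the search over all trees, and finally the lower bounds. All proofs are in Appendix B.

### 4.1 Rank Selection in One Sweep

**Theorem 4.1 (global guarantee).** *For every $\mathcal X$ and every tree $G$ of maximum degree at most $\Delta$, Algorithm 1 returns $\mathcal Y\in TNS(G,\hat{\mathbf r})$ and $y$ such that*
$$\phi(G,\hat{\mathbf r})\le y,\qquad \lambda\|\mathcal X-\mathcal Y\|^2\le\Delta y,\qquad (1-\varepsilon)\,y\le\min_{\mathbf r}F(G,\mathbf r).$$
*In particular,*
$$F(G,\hat{\mathbf r})\le\frac{\Delta+1}{1-\varepsilon}\,\min_{\mathbf r}F(G,\mathbf r).$$

The proof rests on an inequality about a single core.

**Lemma 4.2 (balance).** *Let $\ell_{v,e}$ be the sum of the tails of the shrinkages that* Balance$(v)$ *performs for the edge $e$. For all ranks $\mathbf r$,*
$$\phi_v(\mathbf r)+\lambda\sum_{e\in E_v}\ell_{v,e}(r_e)\ \ge\ (1-\varepsilon)\,y_v .$$

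Varying $\lambda$ trades size against error.

**Corollary 4.3 (budgets).** *For every $\theta>0$, one sweep with $\lambda=\theta B/T$ is an $(\alpha,\beta)$-algorithm with*
$$\alpha=\frac{1+\theta}{1-\varepsilon},\qquad\beta=\frac{\Delta\,(1+1/\theta)}{1-\varepsilon}.$$
*If only $T$ is given, let $B^*$ be the least size attaining error at most $T$, and let $B_0$ be the size of an exact representation. Then $O(\log B_0)$ sweeps give size at most $\alpha B^*$ and error at most $\beta T$.*

Thus $\alpha$ can be taken arbitrarily close to $1$, or $\beta$ arbitrarily close to $\Delta$, with the other factor independent of $N$.

**Remark 4.4 (low-rank landscapes).** Li et al. (2023) conjecture that the landscape, viewed as an array indexed by the ranks, has low rank. On trees this is not needed for a constant-factor guarantee. The sweep constructs a function $\sum_{v}\sum_{e\in E_v}\ell_{v,e}(r_e)$ that lies below $\operatorname{err}(G,\mathbf r)$ everywhere. It is separable, so as an array it has tensor-train rank at most two. Substituting it for the error in (1) changes the optimal value by a factor of at most $(\Delta+1)/(1-\varepsilon)$.

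### 4.2 Searching over All Trees

There are $N^{\Omega(N)}$ tree topologies. For bounded mode dimensions, this is superpolynomial even in the number of entries of $\mathcal X$. We therefore run Balance on small pieces of trees and assemble the pieces by dynamic programming (Appendix A.2).

**Theorem 4.5 (topology, permutation and ranks).** *Let $\mathcal X$ be given by its $n$ entries. Put $I=n^{1/N}$ and $\kappa=1+12\log N/\log I$. In time polynomial in $n$, one can find a tree $\hat G$, ranks $\hat{\mathbf r}$, a tensor $\mathcal Y\in TNS(\hat G,\hat{\mathbf r})$ and a number $y$ such that*
$$\phi(\hat G,\hat{\mathbf r})\le y,\qquad\lambda\|\mathcal X-\mathcal Y\|^2\le3y,\qquad y\le4\phi(G,\mathbf r)+\tfrac43\kappa\lambda\operatorname{err}(G,\mathbf r)$$
*for every tree topology $G$, of any degree, and all $\mathbf r$. Hence, over all loop-free networks, (1) has a polynomial-time $16\kappa$-approximation, and the budgeted problem has a polynomial-time $(5,20\kappa)$-algorithm.*

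Since $I\ge2$ and $N\le\log_2n$, we always have $\kappa=O(\log N)=O(\log\log n)$.

### 4.3 Limits of Approximation

In this subsection $\mathcal X$ is given as a network on $G$ with rational entries. The algorithm has to output only ranks, not cores.

**Theorem 4.6 (the degree is the threshold on trees).** *Fix $\Delta\ge2$ and $\alpha,\beta\ge1$. Suppose that TN-RS on trees of maximum degree $\Delta$ has a polynomial-time $(\alpha,\beta)$-algorithm, or a polynomial-time $\beta$-approximation of (1). Then vertex cover in $\Delta$-uniform hypergraphs has a polynomial-time $\beta'$-approximation for every $\beta'>\beta$. For $\Delta=2$, tensor trains suffice.*

Approximating this vertex cover problem within a constant below $\Delta-1$ is NP-hard for $\Delta\ge3$ (Dinur et al., 2005). Under the Unique Games Conjecture, the same holds below $\Delta$ for all $\Delta\ge2$ (Khot & Regev, 2008). So under that conjecture, the limit $\beta\to\Delta$ in Corollary 4.3 is optimal, and the best ratio for (1) lies in $[\Delta,\Delta+1]$. For $\Delta=2$, a recent preprint (OpenAI, 2026) states the required hardness without the conjecture.

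A ring has the same maximum degree as a train, but behaves differently.

**Theorem 4.7 (one loop rules out every constant).** *Assume* P $\ne$ NP *and fix $\beta\ge1$. Then TN-RS on tensor rings has no polynomial-time $\beta$-approximation of (1). Moreover, for some $c>0$ depending on $\beta$, it has no polynomial-time $(\alpha,\beta)$-algorithm even with $\alpha=(\text{input size})^c$.*

**Remark 4.8 (a polynomial loss suffices).** Opening a ring at an edge of rank $\rho$ multiplies its size by at most $\rho^2$, and its smallest rank satisfies $\rho^2\le B$. Applying Corollary 4.3 with budget $B^2$ to all $N$ openings therefore gives size $O(B^2)$ and error $O(T)$.

## 5 Concluding Remarks

For squared loss, near-optimal ranks on a bounded-degree tree can be found in one sweep, with no assumption on the tensor. For dense input, the tree itself can be chosen at a logarithmic loss. For rings, no polynomial-time method has a constant worst-case ratio unless P = NP, so a constant-factor analysis of an efficient search with loops needs assumptions.

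**Limitation.** The results are theoretical, and we have not studied floating-point stability or practical performance. The budgeted guarantees exceed the budget by a constant factor, which the spectral surrogate does not. It remains open where in $[\Delta,\Delta+1]$ the best ratio for (1) lies, whether $\kappa$ can be replaced by a constant, and how hard rings are for dense input.

## A TnBLS: Details of the Algorithms

### A.1 Implementation on a fixed tree

Call a sequence $S_1,\dots,S_L$ *admissible* if, for all $i<j$, either $S_i\subseteq S_j$ or $S_i\cap S_j=\emptyset$. Algorithm 1 never shrinks for an edge after it has shrunk for an edge strictly above it. Its sequence of sets is therefore admissible. The same holds if Balance is run on only some of the vertices, descendants first.

By (R), every $k_{v,e}$ is at most $R$. So Balance$(v)$ stops once $y_v\ge d_vR^\Delta$, which takes $O(\Delta^2\varepsilon^{-1}\log2R)$ rounds of at most $\Delta$ SVDs each.

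The operators need not be stored at full size. After a shrinkage of rank $k$ across $S$, store the modes of $S$ as one index of length $k$, in the basis $\mathbf u_1,\dots,\mathbf u_k$. (If $k=0$, then $\mathcal Y=0$.) Later left singular vectors lie in the corresponding subspaces. Hence $\mathbf C_L\cdots\mathbf C_1=\mathbf Q\mathbf M$, where $\mathbf Q$ is an isometry and $\mathbf M$ is the product of the operators written in these coordinates. Thus $\mathcal Y=\mathbf M^\top\mathbf M\mathcal X$.

Let $\mathbf M_v$ be the product of the factors used at $v$. For a non-root vertex, it maps the child indices and the modes of $v$ to one parent index, and $\mathbf M_v^\top$ is a core of $\mathcal Y$. The root core is $\mathbf M_v^\top$ applied to the final working tensor. One exact SVD rounding reduces this representation to the ranks $\hat{\mathbf r}$.

If $\mathcal X$ is a network on $G$, the working tensor remains a network on the unprocessed vertices. Visit the vertices in depth-first postorder. Then $O(|V|)$ QR factorizations keep the network orthogonalized toward the current vertex $v$. Every SVD at $v$ is taken on one core, which is no larger than the input core at $v$.

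### A.2 The search over trees

Call a rooted topology *narrow* if every vertex has at most two children and at most three modes, and every vertex with fewer than two children carries a mode. A narrow tree has maximum degree at most $3$ and fewer than $2N$ vertices. The mode sets of its subtrees are nonempty and decrease strictly from parent to child.

A *piece* $P$ is a connected set of vertices. Its *top set* is the set of modes in the subtree of its highest vertex. Its *holes* are the sets $S_e$ of the edges leaving $P$ downward. A *$p$-piece* has at most $p$ vertices and at most two holes.

Start from $\mathcal W=\mathcal X$ and run Balance on the vertices of $P$ only, descendants first, with $\Delta=3$ and $\varepsilon=1/4$. Let $y(P)=\sum_{v\in P}y_v$, and let $\mathbf A_P$ be the resulting operator $\mathbf A$. With a fixed rule for ordering the steps, both depend only on the *description* of $P$: its shape, its modes, and its holes with their points of attachment. Indeed, the highest vertex has a parent edge exactly when the top set is not $[N]$.

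For nonempty $S\subseteq[N]$, in order of increasing size, compute
$$f(S)=\min_{P}\Big(y(P)+\sum_{S'\text{ a hole of }P}f(S')\Big),\tag{3}$$
where $P$ ranges over the descriptions of $p$-pieces of narrow trees with top set $S$. Unrolling $f([N])$ gives a narrow tree $\hat G$ partitioned into pieces $P_1,\dots,P_t$. List them by nondecreasing depth of their highest vertices. Return
$$\mathcal Y=\mathbf A_{P_t}\cdots\mathbf A_{P_1}\mathcal X,\qquad \hat r_e=\max(1,\operatorname{rank}_{S_e}\mathcal Y),\qquad y=f([N]).$$

## B Theoretical Analysis with Proofs

### B.1 Sequences of shrinkages

**Lemma B.1 (telescoping).** *Starting from $\mathcal X$, perform shrinkages across an admissible sequence $S_1,\dots,S_L$, with operators $\mathbf C_i$, ranks $k_i$ and tails $\ell_i$. Define $\mathbf A$ as in Algorithm 1. For all tensors $\mathcal Z$ and $\mathcal U$:*

1. $\sum_i\ell_i(\operatorname{rank}_{S_i}\mathcal Z)\le\|\mathcal X-\mathcal Z\|^2$;
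2. $\operatorname{rank}_{S_i}(\mathbf A\mathcal U)\le k_i$ *for every $i$;*
3. $\|\mathcal X-\mathbf A\mathcal U\|^2\le\sum_i\ell_i(0)+\|\mathcal X-\mathcal U\|^2$.

*Proof.* Put $\mathcal W_i=\mathbf C_i\cdots\mathbf C_1\mathcal X$, $\mathcal Z_i=\mathbf C_i\cdots\mathbf C_1\mathcal Z$ and $\bar{\mathbf C}_i=(\mathbf I-\mathbf C_i^2)^{1/2}$.

(1) Across $S_i$, the squared singular values of $\bar{\mathbf C}_i\mathcal W_{i-1}$ are the numbers $\min(s_j,\mu)$ of the $i$-th shrinkage. By admissibility and (R), $\operatorname{rank}_{S_i}(\bar{\mathbf C}_i\mathcal Z_{i-1})\le\operatorname{rank}_{S_i}\mathcal Z$. The Eckart–Young theorem gives
$$\ell_i(\operatorname{rank}_{S_i}\mathcal Z)\le\|\bar{\mathbf C}_i(\mathcal W_{i-1}-\mathcal Z_{i-1})\|^2=\|\mathcal W_{i-1}-\mathcal Z_{i-1}\|^2-\|\mathcal W_i-\mathcal Z_i\|^2 .$$
Now sum over $i$.

(2) We have $\mathbf A\mathcal U=\mathbf C_1\cdots\mathbf C_i\,\mathcal U'$ for some $\mathcal U'$. The tensor $\mathbf C_i\mathcal U'$ has rank at most $k_i$ across $S_i$. By (R), the remaining operators do not increase this rank.

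(3) We have $0\preceq\mathbf A\preceq\mathbf I$ and $\mathcal X-\mathbf A\mathcal U=(\mathbf I-\mathbf A)\mathcal X+\mathbf A(\mathcal X-\mathcal U)$. Convexity of the square, applied to each coordinate in an eigenbasis of $\mathbf A$, gives
$$\|\mathcal X-\mathbf A\mathcal U\|^2\le\langle\mathcal X,(\mathbf I-\mathbf A)\mathcal X\rangle+\|\mathcal X-\mathcal U\|^2 .$$
The inner product equals $\|\mathcal X\|^2-\|\mathcal W_L\|^2=\sum_i\ell_i(0)$. ∎

### B.2 Rank selection

*Proof of Lemma 4.2.* If Balance$(v)$ stops in its first round, then $y_v=d_v\le\phi_v(\mathbf r)$.

Otherwise, let $y'$ and $k'_e$ be the values of $y_v$ and $k_{v,e}$ in the next-to-last round. Let $\delta=\varepsilon y'/\Delta$ be the last increment, so that $y_v=y'+\delta$. The loop did not stop in the next-to-last round, so
$$d_v\prod_{e\in E_v}k'_e>y'.$$
In particular, all $k'_e\ge1$. Put $x_e=(1-r_e/k'_e)_+\in[0,1]$. Since $r_e\ge k'_e(1-x_e)$,
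$$\phi_v(\mathbf r)\ge y'\prod_e(1-x_e)\ge y'\Big(1-\sum_e x_e\Big).\tag{4}$$

*Child edges.* The child edges have disjoint mode sets. By (R), the ranks of successive shrinkages for a child edge $e$ are therefore nonincreasing. Those before the last round have rank at least $k'_e$, and their amounts add up to $y'/\lambda$. By (2),
$$\lambda\,\ell_{v,e}(r_e)\ge y'x_e.\tag{5}$$

*The parent edge $e_0$, if present.* Let $s'_j$ and $\mu'$ be the squared singular values and the threshold in step 3 of the next-to-last round. Let $s_j$ and $\mu$ be those of the last round. Note that $\mu'$ is finite because $k'_{e_0}\ge1$.

Between these two moments, at most $\Delta-1$ shrinkages by $\delta/\lambda$ multiply the unfolding across $S_{e_0}$ from the left by contractions. Hence
$$s_j\le s'_j\ \text{ for all }j,\qquad\sum_j(s'_j-s_j)\le(\Delta-1)\delta/\lambda .$$
Also $\sum_j\min(s_j,\mu')\le y'/\lambda<y_v/\lambda$, so $\mu\ge\mu'$. Applying (2) to the unperformed shrinkage of the next-to-last round, we obtain
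$$\lambda\,\ell_{v,e_0}(r_{e_0})\ge\lambda\sum_{j>r_{e_0}}\min(s_j,\mu')\ge\lambda\sum_{j>r_{e_0}}\min(s'_j,\mu')-(\Delta-1)\delta\ge y'x_{e_0}-(\Delta-1)\delta.\tag{6}$$

Adding (4), (5) and (6) gives the lower bound $y'-(\Delta-1)\delta=y_v-\varepsilon y'\ge(1-\varepsilon)y_v$. ∎

**Proposition B.2 (sweeping a piece).** *Let $P$ be a connected set of vertices in a rooted tree $G$ of maximum degree at most $\Delta$. Run* Balance *on $P$, descendants first, starting from $\mathcal X$. Let $y(P)=\sum_{v\in P}y_v$, and let $\mathbf A_P$ be the resulting operator. For all $\mathbf r$ and $\mathcal U$:*

1. $(1-\varepsilon)y(P)\le\sum_{v\in P}\phi_v(\mathbf r)+\lambda\operatorname{err}(G,\mathbf r)$;
2. $\operatorname{rank}_{S_e}(\mathbf A_P\mathcal U)\le k_{v,e}$ *for $v\in P$ and $e\in E_v$, where $k_{v,e}$ has its final value;*
3. $\lambda\|\mathcal X-\mathbf A_P\mathcal U\|^2\le\Delta y(P)+\lambda\|\mathcal X-\mathcal U\|^2$.

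*Proof.* The sequence of shrinkages is admissible (Appendix A.1), and tails are nonincreasing. Applying Lemma B.1(1) to all $\mathcal Z\in TNS(G,\mathbf r)$ gives
$$\sum_{v\in P}\sum_{e\in E_v}\ell_{v,e}(r_e)\le\operatorname{err}(G,\mathbf r).$$
Summing Lemma 4.2 over $P$ proves (1). Each final $k_{v,e}$ is the rank of a performed shrinkage, so (2) is Lemma B.1(2). Balance$(v)$ shrinks by a total of $y_v/\lambda$ for each of at most $\Delta$ edges, so (3) follows from Lemma B.1(3). ∎

*Proof of Theorem 4.1.* Apply Proposition B.2 with $P=V$ and $\mathcal U=\mathcal X$. Part (1) gives the lower bound on the optimum, and part (3) gives the error bound.

If $\mathcal Y\ne0$, part (2) and the stopping rule give $\phi_v(\hat{\mathbf r})\le d_v\prod_ek_{v,e}\le y_v$. If $\mathcal Y=0$, then $\phi_v(\hat{\mathbf r})=d_v\le y_v$. Summing over $v$ gives $\phi(G,\hat{\mathbf r})\le y$. ∎

*Proof of Corollary 4.3.* Say that a sweep with $\lambda=\theta B/T$ *accepts* $B$ if $(1-\varepsilon)y\le(1+\theta)B$. By Theorem 4.1, an accepting sweep has size at most $\alpha B$ and error at most $\Delta y/\lambda\le\beta T$. Under the promise, $\min F\le(1+\theta)B$, so the sweep accepts.

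If only $T$ is given, every integer $B\ge B^*$ is accepted. Bisect between $0$, regarded as rejected, and $B_0$. This finds an accepted $B$ such that $B-1$ is rejected. Hence $B\le B^*$. ∎

### B.3 Topology search

**Lemma B.3 (narrow trees suffice).** *For every tree structure $(G,\mathbf r)$ there is a narrow structure $(G',\mathbf r')$ with $TNS(G,\mathbf r)\subseteq TNS(G',\mathbf r')$ and $\phi(G',\mathbf r')\le3\phi(G,\mathbf r)$.*

*Proof.* Delete all edges of rank one. This gives a forest with the same core sizes, in which every leg (edge or mode) has dimension at least $2$.

Consider a core of size $s$ with $q\ge4$ legs, of dimensions $\rho_1\le\dots\le\rho_q$. Fuse its two smallest legs into an edge of rank $\rho_1\rho_2$. This edge leads to a new vertex, which takes over the two legs and holds a reshaped identity matrix. The old core still has size $s$, and the new one has size
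$$(\rho_1\rho_2)^2\le\rho_1\rho_2\rho_3\rho_4\le2^{4-q}s .$$
Repeating until three legs remain adds at most $2s$ parameters. Do this for every core.

Next, join the components in a chain by edges of rank one. Attach these edges at distinct leaves of each component, or at its only vertex. Sizes do not change, and all degrees are at most $3$.

Finally, while some vertex of degree at most $2$ carries no mode, contract it into its neighbor across its edge of largest rank. Neither the size nor the degree of that neighbor increases. Root the result at a vertex of degree at most one. ∎

The next lemma is a standard way of partitioning a tree.

**Lemma B.4 (few pieces).** *Every narrow tree can be partitioned into at most $1+12N/p$ pieces, each of which is a $p$-piece.*

*Proof.* Go from the leaves to the root. Mark a vertex if more than $p$ vertices of its subtree lie outside the subtrees of previously marked vertices. At most $2N/p$ vertices are marked, and each component of unmarked vertices has at most $p$ vertices.

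Now also mark the lowest common ancestor of every two marked vertices. This at most doubles the number of marks, and the marked set becomes closed under lowest common ancestors. An unmarked component then has at most one edge leaving it downward, since otherwise it would contain the lowest common ancestor of two marked vertices.

The pieces are the single marked vertices and the unmarked components. The highest vertex of a component is the root or a child of a marked vertex. So there are at most $4N/p+(1+8N/p)$ pieces. ∎

*Proof of Theorem 4.5.* Run the algorithm of Appendix A.2 with $p=\lceil\log n/\log N\rceil$. Then $1+12N/p\le\kappa$.

*Running time.* There are at most $3^N$ choices for the holes of a $p$-piece and $N^{O(p)}$ choices for the rest of its description. Since $2^N\le n$ and $N^p\le nN$, the number of descriptions is polynomial in $n$. Each is processed in polynomial time.

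*Bound on $y$.* Given $(G,\mathbf r)$, take $(G',\mathbf r')$ from Lemma B.3 and partition it by Lemma B.4. Every hole is the top set of another piece. By induction in (3), $y$ is at most the sum of $y(P)$ over this partition. Summing Proposition B.2(1) over the at most $\kappa$ pieces gives
$$\tfrac34y\le\phi(G',\mathbf r')+\kappa\lambda\operatorname{err}(G',\mathbf r')\le3\phi(G,\mathbf r)+\kappa\lambda\operatorname{err}(G,\mathbf r).$$

*Error.* Apply Proposition B.2(3) to $P_1,\dots,P_t$ in turn, starting with $\mathcal U=\mathcal X$. This gives $\lambda\|\mathcal X-\mathcal Y\|^2\le3\sum_jy(P_j)=3y$.

*Size.* Let $v\in P_j$ and $e\in E_v$. After $\mathbf A_{P_j}$ is applied, the rank across $S_e$ is at most $k_{v,e}$, by Proposition B.2(2). For $j'>j$, the highest vertex of $P_{j'}$ is not an ancestor of any vertex of $P_j$, by the ordering of the pieces. So the top set of $P_{j'}$ is contained in $S_e$ or disjoint from it. Since $\mathbf A_{P_{j'}}$ acts on that top set, (R) gives $\operatorname{rank}_{S_e}\mathcal Y\le k_{v,e}$. As in Theorem 4.1, it follows that $\phi(\hat G,\hat{\mathbf r})\le y$.

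Therefore $F(\hat G,\hat{\mathbf r})\le4y\le16\kappa F(G,\mathbf r)$. In the budgeted problem, take $\lambda=3B/(4\kappa T)$. Then $y\le5B$ and $3y/\lambda\le20\kappa T$. ∎

### B.4 Hardness

Both reductions use the same building blocks. Every vertex of $G$ carries one mode, and $M$ is a perfect square.

A *pair* between two vertices is the tensor $M^{-1/2}\sum_{i=1}^M\mathbf e_i\otimes\mathbf e_i$, with one factor at each vertex. A *block* is a tensor product of pairs, in which the factors at each vertex are merged into its mode. A mode that receives no factor has dimension one. Such tensors are standard; see, for example, Baba & Owhadi (2026, Theorem 3.5). A block has norm one, and it has the following two properties.

- If its pairs are routed along paths of $G$, with $c_e$ paths using the edge $e$, then it lies in $TNS(G,(M^{c_e})_e)$. We call $c_e$ the *load* of $e$.
- If a cut separates $c$ of its pairs, then the unfolding across that cut has $M^c$ equal nonzero singular values.

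Let $H$ be a $q$-uniform hypergraph with $h$ vertices and minimum vertex cover size $\tau\ge1$. Write $w_{g,i}$, $i\in\mathbb Z_q$, for the vertices of the hyperedge $g$. We call $(g,i)$ an *incidence* of $w_{g,i}$.

We will define one block $\mathcal X_w$ for each vertex $w$ of $H$ and set $\mathcal X=\sum_w\mathcal X_w$. The blocks occupy disjoint index sets in every mode, and all modes are padded with zeros to a common dimension $d$. A sum of blocks is represented by block-diagonal cores, so their ranks add.

Each incidence of $w$ will come with a cut of $G$ that separates $c$ pairs of $\mathcal X_w$. Fix $\gamma\in(0,1)$. Call the incidence *starved* under $\mathbf r$ if the product of the ranks on its cut is at most $\gamma M^c$. Let $K(\mathbf r)$ be the set of vertices with a starved incidence.

Take $\mathcal Z\in TNS(G,\mathbf r)$ and $w\in K(\mathbf r)$. The restriction of $\mathcal Z$ to the indices of $\mathcal X_w$ has rank at most $\gamma M^c$ across the starved cut. By Eckart–Young, its squared distance from $\mathcal X_w$ is at least $1-\gamma$. The blocks occupy disjoint entries, so
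$$\operatorname{err}(G,\mathbf r)\ge(1-\gamma)\,|K(\mathbf r)|.\tag{7}$$

**Proposition B.5 (two constructions).** *Fix $q$. Given $H$, $\alpha\ge1$ and $\gamma$, one can construct $G$, $\mathcal X$ and $B$ in time polynomial in $|H|$, $\alpha$ and $1/\gamma$, such that:*

- *(a) some $\mathbf r$ has $\phi(G,\mathbf r)\le B$ and $\operatorname{err}(G,\mathbf r)\le\tau$;*
- *(b) if $\phi(G,\mathbf r)\le\alpha B$, then $K(\mathbf r)$ is a vertex cover.*

*For $q\ge2$, one can take $G$ to be a tree of maximum degree $q$. If $q\ge4$ is even and the degrees of $H$ are at most a constant $D$, one can take $G$ to be a ring.*

*Proof for trees.* For each hyperedge $g$, take a star with edges $e_{g,i}$, $i\in\mathbb Z_q$. Join the second leaf of each star to the first leaf of the next. The result is a tree of maximum degree $q$, and it is a path if $q=2$.

The block $\mathcal X_w$ has one pair between the ends of $e_{g,i}$ for each incidence $(g,i)$ of $w$. The cut of this incidence is $\{e_{g,i}\}$, with $c=1$. Choose
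$$M\ge\alpha N(h/\gamma)^q,\qquad d=hM,\qquad B=Ndh^qM^{q-1}.$$
The tensor $\mathcal X$ has ranks at most $hM$, so its representation has polynomial size.

(a) Omit the blocks of a minimum cover, at error $\tau$. The remaining sum has ranks at most $hM$. It has rank at most $h$ on the joining edges and on at least one edge of every star. Every core therefore has size at most $dh^qM^{q-1}$.

(b) The core at the center of star $g$ gives $\prod_ir_{e_{g,i}}\le\alpha B/d\le(\gamma M)^q$. So some incidence $(g,i)$ is starved. ∎

*Proof for rings.* For each $(g,i)$, take a segment of three consecutive edges: $a_{g,i}$, then $b_{g,i}$, then a *spacer*. Around the ring, first place the segments with even $i$, sorted by $g$. Then place those with odd $i$, again sorted by $g$.

The cut of the incidence $(g,i)$ is $\{a_{g,i},b_{g,i-1}\}$. Different incidences have disjoint cuts. The two edges of a cut lie in opposite halves of the ring, so the cuts of incidences in different hyperedges *interleave*.

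*Switches.* Orient the ring and write $e^-,e^+$ for the ends of an edge $e$. A *switch* on two edges $a,b$ consists of a pair between $a^-$ and $b^-$ and a pair between $a^+$ and $b^+$. Routing both pairs through $a$ puts load $2$ on $a$, load $0$ on $b$, and load $1$ on every other edge. Routing both through $b$ exchanges the roles of $a$ and $b$. Both pairs are separated by the cut $\{a,b\}$, and also by every two-edge cut that interleaves with it.

*Blocks.* Let $\Lambda=q(D+2)$, and let $D_w$ be the degree of $w$. For each incidence $(g,i)$ of $w$, with $a=a_{g,i}$ and $b=b_{g,i-1}$, the block $\mathcal X_w$ contains

- $q$ switches on $a,b$;
- $\Lambda-qD_w+q$ pairs between the ends of $a$;
- $\Lambda-qD_w-q+2$ pairs between the ends of $b$.

The cut $\{a,b\}$ separates all $2qD_w$ switch pairs of $\mathcal X_w$ and the pairs on $a$ and on $b$. It separates no others. Thus $c=2\Lambda+2$.

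Route each pair of the last two kinds along its own edge. Suppose that $u$ of the $q$ switches on $a,b$ go through $a$, and the rest go through $b$. However the other $q(D_w-1)$ switches are routed, the loads of $\mathcal X_w$ are
$$\Lambda+2u\ \text{ on }a,\qquad\Lambda-2(u-1)\ \text{ on }b.\tag{8}$$
An edge in none of the cuts of $w$ has load $qD_w\le\Lambda-2q$. Choose
$$M^2\ge\alpha Nh^2/\gamma,\qquad d=hM^{4\Lambda},\qquad B=Ndh^2M^{2\Lambda}.$$
A mode receives at most $2(\Lambda+q)\le4\Lambda$ factors from each block, so $d$ is large enough. Taking $u=0$ everywhere represents $\mathcal X$ with ranks at most $hM^{\Lambda+2}$. This is polynomial because $\Lambda$ is a constant.

(a) Fix a minimum cover. In each hyperedge $g$, choose $j$ with $w_{g,j}$ in the cover, and set $z_{g,j+t}=t$ for $t=0,\dots,q-1$. Give each edge the rank $hM^x$, where
$$x=\Lambda+2z_{g,i}\ \text{ on }a_{g,i},\qquad x=\Lambda-2z_{g,i}\ \text{ on }b_{g,i},\qquad x=\Lambda-2q\ \text{ on spacers}.$$
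The exponents of adjacent edges add up to at most $2\Lambda$, so $\phi\le B$.

If $w$ is outside the cover, each of its incidences satisfies $z_{g,i}=z_{g,i-1}+1$. With $u=z_{g,i}$, the loads in (8) equal the exponents of $a_{g,i}$ and $b_{g,i-1}$. All other loads are at most $\Lambda-2q$, the smallest exponent. So these ranks represent the sum of the blocks outside the cover, whose error is $\tau$.

(b) The core between $a_{g,i}$ and $b_{g,i}$ gives $r_{a_{g,i}}r_{b_{g,i}}\le\alpha B/d\le\gamma M^{2\Lambda+2}$. Multiplying over $i$ and regrouping the factors,
$$\prod_{i\in\mathbb Z_q}r_{a_{g,i}}\,r_{b_{g,i-1}}\le\big(\gamma M^{2\Lambda+2}\big)^q .$$
So some incidence $(g,i)$ is starved. ∎

*Proof of Theorems 4.6 and 4.7.* Apply Proposition B.5 with a small constant $\gamma$.

Suppose first that we have an $(\alpha,\beta)$-algorithm. Run it within its time bound for $T=1,\dots,h$, and keep the smallest vertex cover among the sets $K(\mathbf r)$. By (a), the promise holds for $T=\tau$. By (b) and (7), this run gives a cover of size at most $\beta\tau/(1-\gamma)$.

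Suppose instead that we have a $\beta$-approximation of (1). Take $\alpha=h/\gamma$ and $\lambda=B/\gamma$. By (a), $\min F\le B+\lambda\tau\le(1+\gamma)\lambda\tau$. Let $\mathbf r$ be the output. If $\phi(G,\mathbf r)>\alpha B=\lambda h$, let $K$ consist of all $h$ vertices. Otherwise let $K=K(\mathbf r)$. In both cases $K$ is a cover and $F(G,\mathbf r)\ge(1-\gamma)\lambda|K|$. Hence
$$|K|\le\beta\,\frac{1+\gamma}{1-\gamma}\,\tau .$$

The tree construction with $q=\Delta$ now proves Theorem 4.6.

For rings we use the theorem of Dinur et al. (2005) in its bounded-degree form (Guruswami & Lee, 2015, Theorem 5 and the statement following it): *for every $q\ge3$ and $1\le\beta'<q-1$ there is a constant $D$ such that vertex cover in $q$-uniform hypergraphs of degree at most $D$ is NP-hard to approximate within $\beta'$.* Choose an even $q>\beta+2$ and a sufficiently small $\gamma$. The ring construction then rules out a $\beta$-approximation of (1).

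For the budgeted statement, take $\alpha=|H|$. The instance has size at most $|H|^C$ for a constant $C$ depending only on $\beta$. With $c=1/C$, an algorithm that exceeds the budget by a factor of at most $(\text{input size})^c$ exceeds it by a factor of at most $\alpha$, so it is ruled out as well. ∎
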